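# Quantum Black Box Submodular Minimization: Bounded and Unbounded Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many quantum queries to a value oracle are needed to minimize a submodular function on $n$ elements. For integer values bounded by $M$, we propose Smoothed Span Descent, which finds an exact minimizer with $O(\sqrt n\,M^3\log 2M)$ queries. The dependence on $n$ is optimal already for $M=1$, where classical algorithms need $\Omega(n)$ queries. Up to logarithms, our bound improves on the classical $\tilde O(nM^2)$ throughout the range in which that bound is the best known. The algorithm is guided by a randomly smoothed copy of the objective, whose vanishing derivatives can all be identified together from function values. We then prove that $\Omega(n)$ quantum queries are necessary when the range is unrestricted, which answers a question of Hamoudi, Rebentrost, Rosmanis and Santha.

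## 1 Introduction

In black-box optimization, an algorithm learns about its objective only by evaluating it. Submodular function minimization is a basic discrete problem in this model. It contains minimum $s$–$t$ cut and the dual of matroid intersection, and it has been known to be solvable in polynomial time since [15].

Two classical bounds describe the state of the art for an integer-valued function with $|f|\le M$ on $n$ elements. Cutting planes use $O(n^2\log nM)$ evaluations [22]. Stochastic subgradient descent uses $\tilde O(nM^2)$ evaluations [2], improving on [9], and reaches additive error $\epsilon M$ with $\tilde O(n/\epsilon^2)$. The second method is the better one for $M$ up to about $\sqrt n$. Harvey [17] showed that $\Omega(n)$ evaluations are necessary even for functions with three values.

**Motivation:** Hamoudi, Rebentrost, Rosmanis and Santha [16] gave the first quantum algorithm for this problem. It reaches error $\epsilon M$ with $\tilde O(n^{5/4}/\epsilon^{5/2})$ evaluations, so it was overtaken by the classical result of [2]. They left open whether the best classical algorithms admit a quantum speedup. They also asked whether Harvey's linear lower bound for exact minimization extends to quantum algorithms. Large speedups have since been found for particular objectives, such as graph cut functions [21]. To our knowledge, none has been found for general submodular functions, even with constant range.

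**Our contributions:** We show that the answers depend on the range of the function.

- For bounded range, Smoothed Span Descent (SSD) finds an exact minimizer with $\tilde O(\sqrt n\,M^3)$ quantum queries, and reaches error $\epsilon M$ with $\tilde O(\sqrt n\,M/\epsilon^2)$. Up to logarithms, both bounds improve on [2] by a factor of $\sqrt n/M$.
- For constant range, the quantum query complexity is $\Theta(\sqrt n)$. In particular, Harvey's instances do not give a linear quantum lower bound.
- For unrestricted range, exact minimization does require $\Omega(n)$ quantum queries.

Table 1 collects these results.

**Table 1.** Value queries for minimizing an integer-valued submodular function.

| Setting | Classical | Quantum (this paper) |
|---|---|---|
| range $M$, exact | $\tilde O(nM^2)$ [2] | $\tilde O(\sqrt n\,M^3)$ [Theorem 1] |
| range $M$, error $\epsilon M$ | $\tilde O(n/\epsilon^2)$ [2] | $\tilde O(\sqrt n\,M/\epsilon^2)$ [Theorem 1] |
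| constant range, exact | $\Omega(n)$ [17] | $\Theta(\sqrt n)$ [Theorems 1, 2] |
| unrestricted range, exact | $\Omega(n)$ [17] | $\Omega(n)$ [Theorem 3] |

We use the standard oracle, which accepts any superposition of sets, as in [19, 21]. The algorithm of [16] uses only superpositions of prefixes of a classical ordering. Our lower bounds cover that weaker access, but our upper bound needs the standard oracle. It also needs integrality: we do not obtain a speedup for arbitrary real-valued functions.

**Novelty of our work:** Random smoothing appears in the black-box maximization method of Chen, Zhang, Hassani and Karbasi [10]. They pass to a randomly smoothed objective on a shrunk domain and observe that it stays submodular. They then recover its gradient from function values by perturbing all coordinates at once, and accumulate the estimates in a projection-free iteration. We carry the idea of smoothing over to minimization, with a different construction and a different iteration.

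We would like one evaluation to reveal whether *any* element of a large set has a positive marginal. This fails for $f$, because positive and negative contributions cancel. Adding a linear term makes $f$ monotone and removes the cancellation, but the term can have size $\Omega(nM)$. The cause is the behavior of $f$ near the top corner of the cube. After a two-point smoothing on the shrunk cube $[0,1/2]^n$, a term of size $O(M)$ suffices. Quantum group testing [3] then finds all vanishing marginals of the smoothed function with $O(\sqrt n)$ queries.

This does not yet speed up subgradient descent, which takes order $n/\epsilon^2$ steps. Our main new ingredient is an iteration that stores only a few elements and infers every coordinate of the iterate from their spans under the smoothed function. It takes $O(M/\epsilon^2)$ steps, regardless of $n$.

### 1.1 Further Related Work

Sampling one coordinate of a subgradient in proportion to its size is the basis of [2, 9, 16]; see also [18]. Chakrabarty, Graur, Jiang and Sidford [8] observed that a minimizer can be reconstructed from the marginals at some set of $O(M)$ elements. Enumerating such sets gives their two-round algorithm with $n^{O(M)}$ queries. Our use of spans builds on that observation. Our layers resemble the forest decomposition of Nagamochi and Ibaraki [23], and our levels resemble the labels in push–relabel algorithms [14].

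Theorem 3 uses the nested functions of [7], which were introduced for classical lower bounds. Our contribution there is the quantum analysis, a refinement of the hybrid method [4]. Quantum speedups for submodular *maximization* were recently obtained by Jiang et al. [19].

## 2 Preliminaries

**Submodular Functions.** Let $\Omega=\{1,\dots,n\}$. For $f:2^\Omega\to\mathbb R$, write
$$f(i\mid S)=f(S\cup\{i\})-f(S),\qquad \partial_i f(S)=f(i\mid S\setminus\{i\}).$$
The function is submodular if $f(i\mid S)\ge f(i\mid S')$ whenever $S\subseteq S'$ and $i\notin S'$. We say that $f$ has *range $M$*, for an integer $M\ge1$, if it is integer-valued, $f(\emptyset)=0$ and $|f|\le M$. Let $f^*=\min_S f(S)$. For a vector $g$, let $g(S)=\sum_{i\in S}g_i$.

The *greedy vector* of an ordering of $\Omega$ has entries $g_i=f(i\mid P_i)$, where $P_i$ is the set of elements before $i$. Its basic properties are standard [9, 12].

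**Lemma 1** (Proof in Appendix A). *Let $f$ be submodular with range $M$, and let $g$ be a greedy vector. Then $g(S)\le f(S)$ for every $S$, with equality when $S$ is a prefix of the ordering. Moreover, $\|g\|_1\le3M$.*

**Quantum Queries.** A query applies the map $|S\rangle|z\rangle\mapsto|S\rangle|z\oplus f(S)\rangle$, with values encoded in binary. We use the following results about algorithms with error probability at most $1/3$.

- **(Q1)** Given oracle access to $n$ numbers, the first position of their minimum can be found with $O(\sqrt n)$ queries [11]. If at most $k\ge1$ of them are nonzero, all nonzero entries can be found with $O(\sqrt{nk})$ queries by repeated search [5].
- **(Q2)** Let $D\subseteq\Omega$ have size at most $k$. A *group test* reports whether a chosen set intersects $D$. The set $D$ can be learned with $O(\sqrt k)$ quantum group tests [3].
- **(Q3)** A *wildcard query* to $x\in\{0,1\}^m$ specifies a set $J$ and a string $z$, and reports whether $x_J=z$. Learning $x$ requires $\Omega(\sqrt m)$ quantum wildcard queries [1].

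**Smoothing Trick.** Let $F$ be the multilinear extension of $f$. That is, $F(x)$ is the expected value of $f$ on a set containing each $i$ independently with probability $x_i$. Choose $U\subseteq\Omega$ uniformly at random. Then
$$\mathbb E\big[f(S\cap U)+f(S\setminus U)\big]=2F\big(\tfrac12\mathbf 1_S\big).$$
The expression in brackets is thus a two-point sample of $F$ on the shrunk cube $[0,1/2]^n$.

Let $U_i$ be whichever of $U$ and $\Omega\setminus U$ contains $i$. We define the smoothed function by
$$\tilde f(S)=f(S\cap U)+f(S\setminus U)+w(S),\qquad w_i=\max\{0,-\partial_i f(U_i)\}.\tag{1}$$

**Lemma 2** (Proof in Appendix B). *Let $f$ be submodular with range $M$. For every $U$, the function $\tilde f$ is integer-valued, monotone and submodular, with $\tilde f(\emptyset)=0$ and*
$$\tilde f(i\mid S)\ge f(i\mid S)\qquad\text{for all } i \text{ and } S.\tag{2}$$
*With probability at least $19/20$, we have $\|w\|_1\le80M$ and $\tilde f(\Omega)\le82M$.*

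Shrinking the domain matters here. Suppose that $n\ge2$ and that $f$ equals $1$ except at $\emptyset$ and $\Omega$, where it equals $0$. Then $\partial_i f(\Omega)=-1$ for every $i$, so a linear term that makes $f$ itself monotone has total weight at least $n$.

The *span* of $A\subseteq\Omega$ is the zero pattern of the smoothed marginals:
$$\mathrm{sp}(A)=\{i\in\Omega:\tilde f(i\mid A)=0\}.$$
It contains $A$ and can only grow when $A$ grows. The next lemma recovers the whole span from function values.

**Lemma 3** (Proof in Appendix C). *Given $U$, $w$ and $A$, the set $\mathrm{sp}(A)$ can be found with bounded error using $O(\sqrt n)$ quantum queries to $f$. It can also be found by an explicit polynomial-time procedure using $O(\sqrt{n\log 2n})$ queries.*

## 3 Submodular Minimization with Bounded Range

Stochastic subgradient descent keeps a level $y_i\in\{0,\dots,K\}$ for each element. It sorts the elements by decreasing level and samples one entry of the greedy vector. It raises the sampled element if that entry is negative and lowers it if the entry is positive. Each step changes one coordinate, which is the source of the factor $n$.

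We record the past samples differently. We keep $K$ sets $A_1,\dots,A_K$, called *layers*. An element may belong to several layers. The layers determine the iterate through
$$Y_k=\mathrm{sp}(A_1)\cap\dots\cap\mathrm{sp}(A_k),\qquad y=\sum_{k=1}^K\mathbf 1_{Y_k}.\tag{3}$$
Thus $i$ is spanned by the first $y_i$ layers. If $y_i<K$, it is not spanned by layer $y_i+1$.

A negative sample is stored in the first layer that does not span it. This may raise many other elements. It also increases the value of $\tilde f$ on that layer, so every layer stays small.

A positive sample cancels a stored one. For this to work, positive entries must fall on stored elements. We arrange this by putting the stored elements first within their level. By (2), the remaining elements of that level then have nonpositive marginals.

A deletion can leave a stored element in a layer above its own level. Repair steps move such elements down. Algorithm 1 gives the details, and all remaining ties are broken by index.

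---

**Algorithm 1: Smoothed Span Descent**

**Input:** range $M$, number of layers $K$, number of steps $T$.

1. Draw $U$ uniformly at random and find the vector $w$ in (1).
2. Set $A_1,\dots,A_K\gets\emptyset$ and $X\gets\emptyset$, and compute $\mathrm{sp}(\emptyset)$. Whenever a layer changes below, recompute its span and update $y$ by (3).
3. For $t=1,\dots,T$, perform one of the following steps.
   - **Repair step.** If some $j\in A_k$ has $y_j<k$, move one such $j$ from $A_k$ to $A_{y_j+1}$.
   - **Gradient step.** Otherwise:
     1. Order $\Omega$ by decreasing $y$. Among the elements of each level $k\ge1$, put the members of $A_k$ first. Let $g$ denote the greedy vector of $f$ for this ordering.
     2. Find a prefix $P$ of minimum value. If $f(P)<f(X)$, set $X\gets P$.
     3. If $g=0$, end the step. Otherwise sample $i$ with probability $|g_i|/\|g\|_1$.
     4. If $g_i<0$ and $y_i<K$, add $i$ to $A_{y_i+1}$. If $g_i>0$ and $y_i>0$, remove $i$ from $A_{y_i}$.
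4. Output $X$.

---

The vector $g$ is never written down. Any one of its entries costs $O(1)$ queries, which lets us sample from it by quantum minimum finding.

> **Theorem 1** (Proof in Appendix D). *Let $f$ be submodular with range $M$, and let $0<\epsilon\le1$. Set $K=\lceil6/\epsilon\rceil$ and $T=820MK^2$. With probability at least $2/3$, Algorithm 1 outputs a set $X$ with $f(X)<f^*+\epsilon M$. It uses*
> $$O\!\left(\frac{\sqrt n\,M}{\epsilon^2}\,\log\frac{2M}{\epsilon}\right)$$
> *quantum queries. In particular, $\epsilon=1/M$ gives an exact minimizer with $O(\sqrt n\,M^3\log 2M)$ queries.*

**Remark 1.** With the explicit procedure of Lemma 3, the algorithm runs in time polynomial in $n$, $M$ and $1/\epsilon$. The query bound grows by a factor of $O(\sqrt{\log 2n})$.

**Remark 2.** Algorithm 1 also has a classical consequence. The vector $w$, any span and any greedy vector can each be obtained in one round of $O(n)$ parallel queries. Hence exact minimization takes $O(M^3)$ rounds of $O(n)$ classical queries each. For comparison, the polynomial-query algorithm of [8] takes $\tilde O(n^{1/3}M^{2/3})$ rounds. Some polynomial dependence on $M$ is needed in a round bound that is independent of $n$ [6].

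## 4 Lower Bounds for Bounded and Unbounded Range

We first show that the factor $\sqrt n$ in Theorem 1 is necessary. This follows by combining Harvey's functions [17] with (Q3).

> **Theorem 2** (Proof in Appendix E). *Finding a minimizer of a submodular function with range $1$, with probability at least $2/3$, requires $\Omega(\sqrt n)$ quantum queries and $\Omega(n)$ classical queries.*

**Remark 3.** Theorems 1 and 2 determine the quantum query complexity up to a constant factor for every fixed $M$. They also show that the speedup over all classical algorithms is at least quadratic.

By Theorem 1, a linear quantum lower bound must use functions of growing range. Following [7], we hide the minimizer in a sequence of blocks. A query reveals nothing about a block unless it is correct on all earlier blocks.

To obtain a linear bound, the blocks must have constant size. A query can then guess several blocks with constant probability. We control this with a progress measure that weights depth exponentially.

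> **Theorem 3** (Proof in Appendix F). *Finding a minimizer of an integer-valued submodular function, with probability at least $2/3$, requires $\Omega(n)$ quantum queries. This holds for functions with range $2^{O(n\log n)}$.*

## 5 Conclusion

We gave a quantum algorithm for submodular minimization with bounded integer range whose dependence on $n$ is optimal. We also proved a linear quantum lower bound for unrestricted range. The algorithm rests on a smoothed objective that is monotone, has range $O(M)$, and dominates the marginals of the original function.

The best dependence on $M$ remains open. So does the quantum complexity of approximate minimization for arbitrary real values, where the spans used here may be trivial.

## Appendix A. Proof of Lemma 1

By submodularity and telescoping,
$$g(S)=\sum_{i\in S}f(i\mid P_i)\le\sum_{i\in S}f(i\mid P_i\cap S)=f(S).$$
If $S$ is a prefix, then $P_i\subseteq S$ for all $i\in S$, so equality holds.

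Let $S_+=\{i:g_i>0\}$. Then
$$\|g\|_1=2g(S_+)-g(\Omega)\le2f(S_+)-f(\Omega)\le3M.\qquad\square$$

## Appendix B. Proof of Lemma 2

Each of the three terms in (1) is integer-valued and submodular, and vanishes at $\emptyset$. For $i\notin S$,
$$\tilde f(i\mid S)=f(i\mid S\cap U_i)+w_i.$$
Since $S\cap U_i\subseteq U_i\setminus\{i\}$, the right side is at least $\partial_if(U_i)+w_i\ge0$. Thus $\tilde f$ is monotone. Since $S\cap U_i\subseteq S$ and $w_i\ge0$, the right side is also at least $f(i\mid S)$. For $i\in S$, both sides of (2) vanish. This proves (2).

To bound $w$, we argue as for the total influence of a submodular function (cf. [13]). Write $a_-=\max\{0,-a\}$. For a fixed $U$, let $D=\{i\notin U:f(i\mid U)<0\}$. Submodularity gives
$$\sum_{i\notin U}\big(\partial_if(U)\big)_-=-\sum_{i\in D}f(i\mid U)\le f(U)-f(U\cup D)\le2M.$$

Both $U_i\setminus\{i\}$ and $U\setminus\{i\}$ are uniform subsets of $\Omega\setminus\{i\}$. Moreover, $\partial_if(U)$ is independent of the event $i\notin U$. Hence
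$$\mathbb E\|w\|_1=\sum_i\mathbb E\big(\partial_if(U)\big)_-=2\,\mathbb E\sum_{i\notin U}\big(\partial_if(U)\big)_-\le4M.$$
By Markov's inequality, $\|w\|_1\le80M$ with probability at least $19/20$. On this event, $\tilde f(\Omega)\le2M+\|w\|_1\le82M$. $\square$

## Appendix C. Proof of Lemma 3

Let $D=\Omega\setminus\mathrm{sp}(A)$. For nonempty $Z$, monotonicity and submodularity give
$$\max_{i\in Z}\tilde f(i\mid A)\le\tilde f(A\cup Z)-\tilde f(A)\le\sum_{i\in Z}\tilde f(i\mid A).$$
Therefore $Z$ intersects $D$ if and only if $\tilde f(A\cup Z)>\tilde f(A)$. By (1), this predicate can be computed, and the workspace uncomputed, with $O(1)$ queries to $f$. The first claim follows from (Q2) with $k=n$.

For the second claim, we perturb all coordinates together and use the Zeno effect, as in [20]. Let $m=\lceil\sqrt{n\log_2 2n}\rceil$ and $\theta=\pi/(2m)$. Start with $n$ qubits in state $|0\rangle$, viewed as a register holding a set $Z$. Repeat the following $m$ times.

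1. Rotate every qubit by the angle $\theta$ from $|0\rangle$ toward $|1\rangle$.
2. Measure whether $Z$ intersects $D$. If it does, locate an element of $Z\cap D$ by binary search, measuring predicates $Z\cap J\cap D\neq\emptyset$ for classical intervals $J$. Flip the qubit that was found, and repeat this step until the test is negative.

As an operation on the register, step 2 acts only on the qubits in $D$, and it leaves all of them in state $|0\rangle$. Every other qubit undergoes a total rotation of $\pi/2$ and ends in state $|1\rangle$. Measuring the register at the end therefore returns $\mathrm{sp}(A)$.

After each rotation, the qubits in $D$ are in a product state in which each equals $1$ with probability $\sin^2\theta$. Step 2 consists of computational-basis measurements and bit flips, so it locates at most $n\theta^2$ elements in expectation. The expected total number of tests is
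$$O\big(m+mn\theta^2\log 2n\big)=O\big(\sqrt{n\log 2n}\big).$$
Stopping at a sufficiently large constant multiple of this number gives a bounded-error procedure. $\square$

## Appendix D. Proof of Theorem 1

We first assume that all quantum subroutines answer correctly, and we fix a set $U$ for which the bounds of Lemma 2 hold. We need two facts about the layers.

**Lemma 4.** *At all times, $|A_k|\le82M$ for every $k$.*

*Proof.* In both kinds of step, an element $i$ is added only to the layer $A_{y_i+1}$. By (3), that layer does not span $i$ at the time.

List the current members of $A_k$ as $a_1,\dots,a_s$, in the order of their most recent insertion. When $a_\ell$ was last inserted, the layer contained $a_1,\dots,a_{\ell-1}$ and did not span $a_\ell$. Submodularity and integrality give
$$\tilde f(a_\ell\mid\{a_1,\dots,a_{\ell-1}\})\ge1.$$
Summing over $\ell$ gives $s\le\tilde f(A_k)\le\tilde f(\Omega)\le82M$. $\square$

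**Lemma 5.** *In a gradient step, if $y_i=k\ge1$ and $g_i>0$, then $i\in A_k$.*

*Proof.* Suppose that $y_i=k\ge1$ and $i\notin A_k$. No repair step is available, so every member of $A_k$ has level at least $k$. By the choice of ordering, all of $A_k$ precedes $i$. Also $i\in\mathrm{sp}(A_k)$ by (3). Submodularity and (2) give
$$g_i\le f(i\mid A_k)\le\tilde f(i\mid A_k)=0.\qquad\square$$

We can now prove the theorem.

**The potential.** Fix a minimizer $S^*$, let $s=\mathbf 1_{S^*}$, and define
$$\Psi=\sum_{k=1}^K\sum_{j\in A_k}(k-Ks_j).$$
Initially $\Psi=0$. By Lemma 4, at all times
$$\Psi\ge-82M\sum_{k=1}^K(K-k)\ge-41MK^2.\tag{4}$$

Call a step *successful* if it is a gradient step whose ordering has a prefix of value less than $f^*+\epsilon M$. This property is determined by the layers at the start of the step. One successful step guarantees the required output. We show that every other step decreases $\Psi$ by at least $1$ in conditional expectation.

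**Repair steps.** Suppose that $j$ moves from $A_k$ to $A_{y_j+1}$. We have $y_j+1\le k$. Equality is impossible, because $j\in\mathrm{sp}(A_k)$ while $j\notin\mathrm{sp}(A_{y_j+1})$. Hence
$$\Delta\Psi=y_j+1-k\le-1.$$

**Unsuccessful gradient steps.** Each $Y_k$ is a prefix of the ordering. By Lemma 1,
$$\langle g,\,y-Ks\rangle=\sum_{k=1}^K\big(g(Y_k)-g(S^*)\big)\ge\sum_{k=1}^K\big(f(Y_k)-f^*\big)\ge K\epsilon M\ge6M.\tag{5}$$
In particular, $g\ne0$. Let $i$ be the sampled element. With $y$ taken before the update, we claim that
$$\Delta\Psi\le1-\operatorname{sign}(g_i)\,(y_i-Ks_i).\tag{6}$$
There are four cases.

- If $g_i<0$ and $y_i<K$, then $i$ is a new member of $A_{y_i+1}$. Thus $\Delta\Psi=y_i+1-Ks_i$.
- If $g_i<0$ and $y_i=K$, then $\Delta\Psi=0$ and $y_i-Ks_i\ge0$.
- If $g_i>0$ and $y_i>0$, then $i\in A_{y_i}$ by Lemma 5. Thus $\Delta\Psi=-(y_i-Ks_i)$.
- If $g_i>0$ and $y_i=0$, then $\Delta\Psi=0$ and $y_i-Ks_i\le0$.

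This proves (6). Averaging over $i$, and using (5) and $\|g\|_1\le3M$, we obtain
$$\mathbb E[\Delta\Psi\mid\text{past}]\le1-\frac{\langle g,\,y-Ks\rangle}{\|g\|_1}\le-1.$$

**Number of steps.** Let $\tau$ be the number of steps before the first successful one, with $\tau=T$ if there is none. Let $\Psi_t$ be the potential after $t$ steps. The event $\{\tau\ge t\}$ is determined before the random choice in step $t$. Hence
$$\mathbb E\Psi_\tau=\sum_{t=1}^T\mathbb E\big[\mathbf 1_{\{\tau\ge t\}}(\Psi_t-\Psi_{t-1})\big]\le-\mathbb E\tau.$$
Together with (4), this gives $\mathbb E\tau\le41MK^2$. Therefore
$$\Pr[\tau=T]\le\frac{41MK^2}{T}=\frac1{20}.$$

**Implementation.** The layers, spans, levels and ordering are stored classically. Apart from $O(1)$ evaluations per step, queries are needed only for the following tasks.

1. *Finding $w$.* Each entry costs $O(1)$ queries. The entries are integers, so at most $80M$ of them are nonzero. By (Q1), this task costs $O(\sqrt{nM})$ queries, once.
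2. *Computing a span.* This costs $O(\sqrt n)$ queries by Lemma 3. It is done once initially and at most twice per step.
3. *Finding the best prefix.* This costs $O(\sqrt n)$ queries by (Q1).
4. *Sampling $i$.* Note that $|g_i|\le2M$. Draw a uniformly random bijection $\pi:\Omega\times\{1,\dots,2M\}\to\{1,\dots,2Mn\}$. Give $i$ the key $\min\{\pi(i,\ell):1\le\ell\le|g_i|\}$, or $\infty$ if $g_i=0$. Each key costs $O(1)$ queries, so (Q1) finds the smallest with $O(\sqrt n)$ queries. The smallest key is infinite exactly when $g=0$. Otherwise it belongs to $i$ with probability $|g_i|/\|g\|_1$.

There are at most $3T+2$ subroutine calls. Given the classical random choices, each has a unique correct answer. Repeating each call $O(\log T)$ times and taking the most frequent answer reduces its error probability to $1/(10(3T+2))$. With probability at least $9/10$, the implementation then agrees with the error-free run analyzed above. We stop each subroutine at its stated query bound, even if a promise fails.

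Including the choice of $U$, the total failure probability is at most $1/20+1/20+1/10<1/3$. The number of queries is
$$O\big((\sqrt{nM}+T\sqrt n)\log T\big)=O\!\left(\frac{\sqrt n\,M}{\epsilon^2}\log\frac{2M}{\epsilon}\right).$$
Finally, for $\epsilon=1/M$ we have $f(X)<f^*+1$, and integrality gives $f(X)=f^*$. $\square$

## Appendix E. Proof of Theorem 2

For a set $R\subseteq\Omega$ containing the element $n$, let
$$f_R(S)=1-\mathbf 1[S\subseteq R]-\mathbf 1[S\supseteq R].$$
Both indicators are supermodular, so $f_R$ is submodular. It has range $1$, and its unique minimizer is $R$.

The condition $S\subseteq R$ says that $\mathbf 1_R$ equals $1$ on $S$. The condition $S\supseteq R$ says that $\mathbf 1_R$ equals $0$ outside $S$. Thus a query to $f_R$ can be simulated with $O(1)$ wildcard queries to the first $n-1$ bits of $\mathbf 1_R$. The quantum bound follows from (Q3).

A deterministic classical algorithm with $q$ queries has at most $3^q$ possible outputs on this family. For uniformly random $R$, it succeeds with probability at most $3^q/2^{n-1}$. By averaging, the same holds for a randomized algorithm. Hence $q=\Omega(n)$. $\square$

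## Appendix F. Proof of Theorem 3

We may assume that $n=4m$, since elements that do not affect the function can be added freely. Partition $\Omega$ into fixed blocks $B_1,\dots,B_m$ of size $4$. Choose the sets $R_j\subseteq B_j$ independently and uniformly, and let $R$ be their union.

**The functions.** We use the construction of [7], with fixed blocks, and verify its properties. Set $h_{m+1}(\emptyset)=0$. For $X\subseteq B_j$ and $Z\subseteq B_{j+1}\cup\dots\cup B_m$, define
$$h_j(X\cup Z)=\begin{cases}h_{j+1}(Z)/(4n)&\text{if }X=R_j,\\ 1+|Z|/(2n)&\text{if }X\subsetneq R_j,\\ 1-|Z|/(2n)&\text{if }X\supsetneq R_j,\\ 2&\text{otherwise.}\end{cases}$$
Call $X$ *equal*, *low*, *high* or *other* in these four cases. By induction, $h_j$ takes values in $[0,2]$ and vanishes only at $R_j\cup\dots\cup R_m$.

We prove that $h_j$ is submodular by downward induction on $j$. First consider the marginal of an element of a later block that is not in $Z$. It is $1/(2n)$ when $X$ is low, $-1/(2n)$ when $X$ is high, and $0$ when $X$ is other. When $X$ is equal, it lies in $[-1/(2n),1/(2n)]$ and is nonincreasing in $Z$ by induction.

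Low sets are closed under taking subsets, and high sets are closed under taking supersets. A set of type other is not comparable with $R_j$. Hence this marginal is nonincreasing in both $X$ and $Z$.

It remains to check submodularity in $X$ for fixed $Z$. The low and high values sum to $2$, and each is at least the equal value. For two incomparable subsets of $B_j$, the possible cases are as follows.

- If both are low, their intersection is low and their union is low or equal. The case of two high sets is symmetric.
- If both are other, their values sum to $4$, the largest possible sum.
- If one is other and one is low, their intersection is low and their union has value at most $2$. The case of other and high is symmetric.
- If one is other and one is equal, their intersection is low and their union is high. These two values sum to $2$.

The submodular inequality holds in every case.

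The function $f=(4n)^m\big(h_1-h_1(\emptyset)\big)$ is therefore submodular, has range $2(4n)^m$, and has the unique minimizer $R$. A query to $f$ can be simulated with $O(1)$ queries to $h_1$. It suffices to prove the lower bound for $h_1$.

**Decomposing the state.** Define the *depth* of $S$ as the least $j$ with $S\cap B_j\ne R_j$, or as $m$ if $S=R$. If $S$ has depth $j$, then $h_1(S)$ is determined by $S$ and $R_1,\dots,R_j$.

Let $\mathcal O$ be the oracle for $h_1$, and let $\Pi_j$ project onto the query sets of depth $j$. Both $\Pi_j$ and $\mathcal O\Pi_j$ depend only on $R_1,\dots,R_j$. Put $\Pi_0=0$ and $\Pi_{\le j}=\sum_{i\le j}\Pi_i$.

Consider an algorithm with $q$ queries. After deferring measurements, its states satisfy $\psi_{t+1}=V_{t+1}\mathcal O\psi_t$, where $\psi_0$ and the unitaries $V_t$ do not depend on $R$. We split the state according to the greatest depth queried so far. Set $\psi_{0,0}=\psi_0$ and $\psi_{0,j}=0$ for $j\ge1$. For $0\le j\le m$, define
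$$\psi_{t+1,j}=V_{t+1}\mathcal O\Big(\Pi_{\le j}\,\psi_{t,j}+\sum_{i<j}\Pi_j\,\psi_{t,i}\Big).$$
By induction, $\psi_t=\sum_j\psi_{t,j}$, and $\psi_{t,j}$ depends only on $R_1,\dots,R_j$.

**Bounding the progress.** For a vector $\phi$ depending on $R$, let $\|\phi\|_*=(\mathbb E_R\|\phi\|^2)^{1/2}$. This is a norm. Write $a_{t,j}=\|\psi_{t,j}\|_*$.

Let $i<j$. A set of depth $j$ agrees with $R$ on the blocks $B_{i+1},\dots,B_{j-1}$. The choices on those blocks are independent of $\psi_{t,i}$, and each has $16$ possible values. Therefore
$$\|\Pi_j\psi_{t,i}\|_*\le4^{-(j-i-1)}a_{t,i}.$$
The triangle inequality gives
$$a_{t+1,j}\le a_{t,j}+\sum_{i<j}4^{-(j-i-1)}a_{t,i}.$$
Define $\Phi_t=\sum_j2^ja_{t,j}$. Then $\Phi_0=1$ and
$$\Phi_{t+1}\le\Big(1+\sum_{d\ge1}2^d\,4^{1-d}\Big)\Phi_t=5\Phi_t.$$

Finally, let $\Pi_{\rm out}$ project onto the states whose output register contains $R$. The same independence argument, applied to the blocks $B_{j+1},\dots,B_m$, gives
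$$\|\Pi_{\rm out}\psi_q\|_*\le\sum_{j=0}^m4^{-(m-j)}a_{q,j}\le2^{-m}\Phi_q\le2^{-m}5^q.$$
The average success probability is thus at most $25^q/4^m$. For it to reach $2/3$, we need
$$q\ge\frac{\log4}{\log25}\,m-O(1)=\Omega(n).\qquad\square$$
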